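# Conjugate duality for multiobjective composed problems and the dimension of the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Vargyas and Wanka proved strong conjugate duality at the properly efficient solutions of a multiobjective composed convex problem satisfying a constraint qualification. We reach all efficient solutions, with no constraint qualification, by using several blocks of their dual variables in succession, and we bound the size of the dual solution topologically. If the upper image of the inner functions is closed and its efficient frontier is nonempty and of covering dimension $\delta$, then $\delta+1$ blocks, involving at most $\delta$ of the constraints, suffice for all finite convex increasing outer functions. When objectives and constraints share their inner function, the bound on the constraints is attained for every such inner function, and the bound on the blocks for every one with a polyhedral upper image. The proofs rest on an exact Helly-type theorem for efficient frontiers.

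*Key words and phrases:* composed convex functions, multiobjective duality, Helly number, covering dimension.

*Mathematics Subject Classification:* 90C29, 90C46, 52A35, 54F45.

## 1. Introduction

Many convex optimization models have two layers: inner functions measure the effects of a decision, and increasing outer functions turn these effects into objectives and constraints. We study the problem

$$(\mathrm P)\qquad \operatorname*{v-min}_{x\in\mathcal A} f(F(x)),\qquad \mathcal A=\{x\in X: g(G(x))\le 0\}.$$

Throughout, $X\subseteq\mathbf R^n$ is nonempty and convex, and $F:X\to\mathbf R^m$ and $G:X\to\mathbf R^l$ have convex components. The components of $f:\mathbf R^m\to\mathbf R^s$ and $g:\mathbf R^l\to\mathbf R^k$ are convex and componentwise increasing.

Boţ, Vargyas and Wanka attached to (P) a vector dual written in terms of conjugate functions. Their main result [6, Theorem 4.2] says that, under a Slater-type condition, the value of every properly efficient solution is an efficient value of this dual. Weakly efficient solutions are treated in [5], a general theory is given in [4], and the conjugate calculus of composed functions has been extended in [7] and [23].

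Regularity assumptions can be avoided by applying multipliers in several successive steps. This is the idea of facial reduction ([3], [15], and recently [21]) and of the lexicographic duality of Martínez-Legaz [16]. In the same spirit, Che, Kim, Kojima and Ryan [8] characterize the Pareto optima of a closed convex set in $\mathbf R^s$ by at most $s$ successive weight vectors. Helly's theorem, in turn, reduces the number of constraints or criteria that matter ([14], [10]). The bounds in these works are expressed through the dimensions of the underlying spaces or through chains of faces.

We show that the size of a dual solution is controlled by the topological dimension of an efficient frontier. Consider the upper images

$$V=(F,G)(X)+\mathbf R^{m+l}_+,\qquad U=f(F(\mathcal A))+\mathbf R^s_+ .$$

We introduce duals $(\mathrm D^L)$ with at most $L$ blocks of the variables of [6], where $(\mathrm D^1)$ is the dual of [6]. Our main result, Theorem 5.2, contains the following assertions.

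- If $V$ is closed and its frontier is nonempty and has dimension $\delta$, then $(\mathrm D^{\delta+1})$ has strong duality at every efficient solution, and at most $\delta$ constraints receive nonzero multipliers. No constraint qualification is needed, and $\delta$ does not depend on $f$, $g$, $s$ or $k$.
- If $U$ is closed and its frontier has dimension $d$, then $d+k+1$ blocks suffice.
- Under the hypotheses of [6, Theorem 4.2] one block suffices, and the bound on the constraints is retained.

One always has $\delta\le n$ and $d\le s-1$, while $\delta=1$ is possible with $n$, $s$ and $k$ arbitrarily large. Theorem 5.4 shows, for $G=F$, that $\delta$ cannot be lowered.

The successive use of multipliers is taken from the works cited above. What is new, to our knowledge, is the bound by the dimension of the frontier, its optimality, and the identity behind both (Theorem 3.1).

Section 2 collects the tools, and Section 3 proves this identity. Section 4 deals with a scalarized problem. Section 5 contains weak, strong and converse duality for (P) and the optimality of the bounds. Special cases follow in Section 6.

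## 2. Notations and preliminary results

Inequalities between vectors are meant componentwise; in particular, $\lambda>0$ means that all components are positive. We write $e_i$ for the unit vectors and $e=(1,\dots,1)^T$. Put
$$\varphi=f\circ F,\qquad \gamma=g\circ G,\qquad H=(F,G).$$
The case $k=0$ is allowed, $t^Tg$ being then the zero function. The conjugate of a function $c$ relative to a nonempty set $Z$ is $c_Z^*(p)=\sup_{x\in Z}\{p^Tx-c(x)\}$. The subscript is omitted when $Z$ is the whole space.

**Definition 2.1.** A point $\bar x\in\mathcal A$ is *efficient* if $x\in\mathcal A$ and $\varphi(x)\le\varphi(\bar x)$ imply $\varphi(x)=\varphi(\bar x)$. It is *properly efficient* if it minimizes $\lambda^T\varphi$ over $\mathcal A$ for some $\lambda>0$.

The constraint qualification of [6] reads as follows.

(CQ) There is $x'\in\mathcal A\cap\operatorname{ri}X$ with $\gamma_j(x')<0$ for every $j$ such that $\gamma_j$ is not the restriction of an affine function.

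**Definition 2.2.** An *upper set* is a nonempty convex set $W\subseteq\mathbf R^N$ with $W+\mathbf R^N_+=W$. A *lower set* is a convex, possibly empty, set $K$ with $K-\mathbf R^N_+=K$. For an upper set $W$ and $w\in W$ put
$$\mathcal N_W(w)=\{a: a^T(z-w)\ge0\ \text{ for all } z\in W\}.$$
The *efficient frontier* $\operatorname{Min}W$ is the set of minimal points of $W$. Its subset $\operatorname{PMin}W$ consists of those $w$ for which $\mathcal N_W(w)$ contains a vector $a>0$.

Thus $V$ is an upper set, and so is $U$ if $\mathcal A\ne\emptyset$. The points of $\operatorname{Min}U$ are the values of the efficient solutions of (P).

**Definition 2.3.** The *covering dimension* $\dim M$ of a nonempty set $M\subseteq\mathbf R^N$ is the least $D$ such that every finite open cover of $M$ is refined by a finite open cover in which no point lies in more than $D+1$ sets. For $w\in M$, the *local dimension* $\dim_wM$ is the least value of $\dim(M\cap B)$ over the neighbourhoods $B$ of $w$.

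Covering dimension is monotone under inclusion and agrees with the affine dimension on convex sets [12]. Besides Helly's theorem and the separation theorems, we use three classical results.

**Theorem 2.1** ([19, Theorems 21.1 and 28.2]). *Let $Z\subseteq\mathbf R^N$ be nonempty and convex, and let $c_0,\dots,c_R:Z\to\mathbf R$ be convex.*

(a) *If no $z\in Z$ satisfies $c_j(z)<0$ for all $j$, then some convex combination of the $c_j$ is nonnegative on $Z$.*

(b) *Let $\alpha=\inf\{c_0(z):z\in Z,\ c_j(z)\le0\ (j\ge1)\}$ be finite, and let some feasible point in $\operatorname{ri}Z$ satisfy all non-affine constraints strictly. Then $\alpha=\inf_Z(c_0+\sum_{j\ge1}t_jc_j)$ for some $t\ge0$.*

**Theorem 2.2** ([1]; see [20, Section 2.2] and [12, Chapter VII]). *Let $W\subseteq\mathbf R^N$ be closed and convex, and let $0\le\kappa\le N-1$ be an integer. The set of points of $W$ whose normal cone has dimension at least $N-\kappa$ has $\sigma$-finite $\kappa$-dimensional Hausdorff measure. Consequently, its covering dimension is at most $\kappa$.*

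The usual statement for compact $W$ gives this one after intersecting $W$ with large balls.

**Theorem 2.3** ([13]). *Let $\Delta=\{(\alpha_0,\dots,\alpha_D)\ge0:\sum_i\alpha_i=1\}$ and $\Delta_i=\{\alpha\in\Delta:\alpha_i=0\}$. If closed sets $C_0,\dots,C_D\subseteq\Delta$ cover $\Delta$ and $C_i\cap\Delta_i=\emptyset$ for all $i$, then they have a common point.*

The same holds for open covers, since these can be shrunk to closed ones.

We also need a form of lexicographic separation (cf. [16], [8]), whose short proof we include.

**Lemma 2.1.** *Let $W\subseteq\mathbf R^N$ be an upper set with $\tau e_N\in W$ and $-\tau e_N\notin W$ for all $\tau>0$. There are $b\le N$ and $\sigma^1,\dots,\sigma^b\in\mathbf R^N_+$, with $\sigma^\nu_N=0$ for $\nu<b$ and $\sigma^b_N=1$, such that for $\nu=1,\dots,b$*
$$(\sigma^\nu)^Tz\ge0\quad\text{on}\quad W_\nu:=\{z\in W:(\sigma^i)^Tz=0\ \text{ for all } i<\nu\}.$$

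*Proof.* Suppose that $\sigma^1,\dots,\sigma^{\nu-1}$ have been found, that their last components vanish, and that $\dim W_\nu\le N-\nu+1$. This is true for $\nu=1$. The set $W_\nu$ contains $\tau e_N$ and omits $-\tau e_N$ for all $\tau>0$. Hence $\nu\le N$ and $0\notin\operatorname{ri}W_\nu$. Proper separation gives $\sigma$ such that $\sigma^Tz$ is nonnegative and not identically zero on $W_\nu$.

If the $i$-th components of all the earlier vectors vanish, then $W_\nu+\mathbf R_+e_i\subseteq W_\nu$, so $\sigma_i\ge0$. Adding a large multiple of $\sigma^1+\dots+\sigma^{\nu-1}$ to $\sigma$ therefore gives a vector $\sigma^\nu\ge0$ that defines the same function on $W_\nu$.

If $\sigma^\nu_N>0$, we normalize and stop. Otherwise $\dim W_{\nu+1}<\dim W_\nu$, and we continue. Since $\nu\le N$ at each step, the process ends. □

## 3. The Helly number of an upper set

**Definition 3.1.** A finite family of lower sets is *inconsistent* on an upper set $W$ if no point of $W$ belongs to all its members. The *Helly number* $h(W)$ is the least integer such that every inconsistent family has an inconsistent subfamily with at most $h(W)$ members.

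**Remark 3.1.** For $W\subseteq\mathbf R^N$ one has $1\le h(W)\le N$. Indeed, finitely many nonempty lower sets always meet. So when Helly's theorem is applied to $W$ and an inconsistent family of nonempty lower sets, $W$ is one of the at most $N+1$ sets selected.

Moreover $h(V)\le n+1$, because a family $(K_j)$ is inconsistent on $V$ exactly when the convex sets $H^{-1}(K_j)\subseteq\mathbf R^n$ have no common point.

To compute $h(W)$ we need two lemmas. For $u\in\mathbf R^N$ write $S(u)=\{z\in W:z\le u\}$. The map $\Phi$ below is Nash's bargaining solution [17]; for earlier work on the topology of the frontier see [18].

**Lemma 3.1.** *Let $W$ be a closed upper set with $\operatorname{Min}W\neq\emptyset$.*

(a) *Every set $S(u)$ is compact, and it meets $\operatorname{Min}W$ if $u\in W$.*

(b) *If $w\in\operatorname{Min}W$, every neighbourhood of $w$ contains $S(w+\rho e)$ for small $\rho>0$.*

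(c) *There is a continuous map $\Phi:\operatorname{int}W\to\operatorname{PMin}W$ with $\Phi(u)\le u$.*

*Proof.* Let $w\in\operatorname{Min}W$. There are no sequences $\rho_i>0$ and $z^i\in S(w+\rho_ie)$ with
$$\|z^i-w\|\ge\varepsilon>0,\qquad \rho_i/\|z^i-w\|\to0.$$
Otherwise the points $w+\varepsilon(z^i-w)/\|z^i-w\|$ of $W$ would have a cluster point $z\in W$ with $z\le w$ and $z\ne w$.

Taking $\rho_i\to0$ gives (b). Taking $\rho_i$ constant shows that $S(w+\rho e)$ is bounded for every $\rho>0$, so every $S(u)$ is compact. If $u\in W$, a minimizer of $e^Tz$ on $S(u)$ is minimal in $W$. This proves (a).

For $u\in\operatorname{int}W$ let $\Phi(u)$ maximize $\prod_i(u_i-z_i)$ over $z\in S(u)$. The maximum is positive, and the maximizer is unique because $\sum_i\log(u_i-z_i)$ is strictly concave. The first-order condition says that the vector with components $1/(u_i-\Phi_i(u))$ belongs to $\mathcal N_W(\Phi(u))$. Thus $\Phi(u)\in\operatorname{PMin}W$.

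Finally, let $u^j\to u$. For large $j$ we have $\Phi(u^j)\in S(u+e)$ and $\Phi(u)\in S(u^j)$. Hence $(\Phi(u^j))$ is bounded, and each of its cluster points is a maximizer for $u$. By uniqueness, $\Phi(u^j)\to\Phi(u)$. □

**Lemma 3.2.** *Let $W\subseteq\mathbf R^N$ be an upper set, $w\in\operatorname{PMin}W$ and $\kappa=N-\dim\mathcal N_W(w)$. There are vectors $a^0,\dots,a^\kappa>0$ with $a^0+\dots+a^\kappa\in\mathcal N_W(w)$ such that, for each $j$, some $z\in W$ satisfies*
$$(a^i)^T(z-w)<0\quad\text{for all } i\ne j .$$

*Proof.* Take $a>0$ in $\mathcal N_W(w)$. The subspace $E=\mathcal N_W(w)^\perp$ has dimension $\kappa$. Choose affinely independent vectors $a^0,\dots,a^\kappa>0$ in $a+E$ with barycentre $a$.

Suppose the system belonging to some $j$ has no solution in $W$. By Theorem 2.1(a), a convex combination $a'$ of the $a^i$, $i\neq j$, lies in $\mathcal N_W(w)$. Then $a'-a\in E\cap E^\perp$, so $a'=a$. This contradicts affine independence. □

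**Theorem 3.1.** *If $W\subseteq\mathbf R^N$ is a closed upper set with $\operatorname{Min}W\ne\emptyset$, then*
$$h(W)-1=\dim\operatorname{Min}W=N-\min_{w\in\operatorname{PMin}W}\dim\mathcal N_W(w).$$

*Proof.* Put $M=\operatorname{Min}W$ and denote the right-hand side by $\kappa$. By Lemma 3.1(c), $\operatorname{PMin}W\neq\emptyset$, and so $0\le\kappa\le N-1$.

*Step 1: $\kappa\le h(W)-1$.* Apply Lemma 3.2 at a point where the minimum is attained. The $\kappa+1$ lower sets $\{z:(a^i)^T(z-w)<0\}$ are inconsistent on $W$, and no proper subfamily is.

*Step 2: $h(W)-1\le\dim M$.* Put $D=h(W)-1$; we may assume $D\ge1$. There is an inconsistent family $K_0,\dots,K_D$ with no inconsistent proper subfamily. Choose
$$y^j\in W\cap\bigcap_{i\ne j}K_i,\qquad j=0,\dots,D.$$
With $\Delta$ and $\Delta_i$ as in Theorem 2.3, put $y(\alpha)=\sum_j\alpha_jy^j$. Then $y(\Delta)\subseteq W$ and $y(\Delta_i)\subseteq K_i$. For $\rho>0$ define the continuous map
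$$\psi_\rho:\Delta\to M,\qquad \psi_\rho(\alpha)=\Phi(y(\alpha)+\rho e).$$

For some $\rho$ the compact sets $\psi_\rho(\Delta_0),\dots,\psi_\rho(\Delta_D)$ have no common point. Otherwise, for each $\rho\in(0,1]$ there would be $z^\rho\in W$ and $\alpha^{i,\rho}\in\Delta_i$ with
$$z^\rho\le y(\alpha^{i,\rho})+\rho e,\qquad i=0,\dots,D.$$
The $z^\rho$ lie in one compact set $S(u)$. Letting $\rho\to0$ along a suitable sequence gives $z\in W$ and $\alpha^i\in\Delta_i$ with $z\le y(\alpha^i)\in K_i$ for all $i$. Then $z$ lies in every $K_i$, a contradiction.

Fix such a $\rho$. The sets $M\setminus\psi_\rho(\Delta_i)$ form an open cover of $M$. If $\dim M<D$, this cover has a finite open refinement in which no point lies in more than $D$ sets. Assign each member of the refinement to one index $i$ for which it misses $\psi_\rho(\Delta_i)$, and let $O_i$ be the union of the members assigned to $i$. The open sets $\psi_\rho^{-1}(O_i)$ cover $\Delta$, the $i$-th misses $\Delta_i$, and they have no common point. This contradicts Theorem 2.3.

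*Step 3: $\dim M\le\kappa$.* Theorem 2.2 gives $\dim\operatorname{PMin}W\le\kappa$, and we transfer this bound to $M$. Let $(O_i)$ be a finite open cover of $M$. Choose an open cover $(O_i')$ of $M$ whose closures $C_i$ in $M$ satisfy $C_i\subseteq O_i$.

For $w\in M$, Lemma 3.1(b) provides $\rho_w>0$ such that $S(w+2\rho_we)$ misses every $C_i$ that does not contain $w$. The set
$$B_w=\{z\in M:z<w+\rho_we\}\cap\bigcap_{i:\,w\in C_i}O_i$$
is an open neighbourhood of $w$ in $M$. Take a locally finite partition of unity $(\beta_w)$ subordinate to $(B_w)$, and put
$$\rho(z)=\sum_w\beta_w(z)\rho_w,\qquad \chi(z)=\Phi(z+\rho(z)e).$$
The map $\chi:M\to\operatorname{PMin}W$ is continuous.

Given $z\in M$, choose $w$ with the largest $\rho_w$ among those with $\beta_w(z)>0$. Then $z\in B_w$ and $\rho(z)\le\rho_w$, so $\chi(z)\in S(w+2\rho_we)$. If $\chi(z)\in C_i$, it follows that $w\in C_i$, and hence $z\in O_i$. Thus $\chi^{-1}(O_i')\subseteq O_i$.

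The trace of $(O_i')$ on $\operatorname{PMin}W$ has a finite open refinement in which no point lies in more than $\kappa+1$ sets. Its preimage under $\chi$ is a refinement of $(O_i)$ with the same property. □

**Remark 3.2.** Step 2 adapts the argument of [13] for the dimension of a simplex. Relations between Helly numbers and dimension are also known in abstract convexity [22].

We shall use the theorem in the following local form.

**Corollary 3.1.** *Let $W\subseteq\mathbf R^N$ be a closed upper set and $w\in\operatorname{Min}W$. Let $c_0,\dots,c_R:\mathbf R^N\to\mathbf R$ be convex, increasing and nonpositive at $w$. Suppose the system*
$$c_0(z)<0,\qquad c_j(z)\le0\quad(j=1,\dots,R)$$
*has no solution in $W$. Then the same holds for a subsystem consisting of the strict inequality and at most $\dim_w\operatorname{Min}W$ of the others.*

*Proof.* By Lemma 3.1(b) there is $\rho>0$ such that $M'=\operatorname{Min}W\cap S(w+\rho e)$ has dimension at most $\dim_w\operatorname{Min}W$. The set $W'=S(w+\rho e)+\mathbf R^N_+\subseteq W$ is a closed upper set with frontier $M'$. By Theorem 3.1, a subsystem of at most $\dim M'+1$ inequalities has no solution in $W'$. It includes the strict inequality, since $w$ satisfies the others. If some $z\in W$ solved this subsystem, then by convexity so would $w+\tau(z-w)$, which lies in $W'$ for small $\tau>0$. □

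## 4. Duality for the scalarized problem

A *block* is a tuple $\omega=(p,q,q',r,t,\lambda)$ with
$$p\in\mathbf R^n,\quad q'\in\mathbf R^l_+,\quad t\in\mathbf R^k_+,\quad \lambda\in\mathbf R^s_+,\quad r^i\in\mathbf R^m_+\cap\operatorname{dom}f_i^*\ \ (i=1,\dots,s),\quad q=\sum_{i=1}^s\lambda_ir^i.$$
We call $\lambda$ its *weight* and $t$ its *multiplier*. Put $\mathcal L_\omega=\lambda^T\varphi+t^T\gamma$. For a nonempty convex set $Z\subseteq X$ put
$$\theta_Z(\omega)=-\sum_{i=1}^s\lambda_if_i^*(r^i)-(t^Tg)^*(q')-(q^TF)_Z^*(p)-(q'^TG)_Z^*(-p).$$
For $Z=X$ this is the scalar dual objective of [6]. For $x\in Z$ we have
$$\begin{aligned}\mathcal L_\omega(x)-\theta_Z(\omega)={}&\sum_{i=1}^s\lambda_i\big[f_i(F(x))+f_i^*(r^i)-(r^i)^TF(x)\big]\\&+\big[t^Tg(G(x))+(t^Tg)^*(q')-q'^TG(x)\big]\\&+\big[q^TF(x)+(q^TF)^*_Z(p)-p^Tx\big]\\&+\big[q'^TG(x)+(q'^TG)^*_Z(-p)+p^Tx\big].\end{aligned}\tag{1}$$
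By the Young–Fenchel inequality every term is nonnegative, so $\mathcal L_\omega\ge\theta_Z(\omega)$ on $Z$. Consequently
$$Z[\omega]=\{x\in Z:\mathcal L_\omega(x)=\theta_Z(\omega)\}$$
is convex. It is the set on which all terms of (1) vanish, and thus corresponds to the optimality conditions (i)–(iv) of [6, Theorem 3.3].

**Definition 4.1.** Blocks $\omega^1,\dots,\omega^b$ form a *chain* of length $b$ if the sets $X_1,\dots,X_b$ defined by
$$X_1=X,\qquad X_{\nu+1}=X_\nu[\omega^\nu]$$
are nonempty. We write $\lambda^\nu$ and $t^\nu$ for the weight and the multiplier of $\omega^\nu$, and put $\mathcal L_\nu=\mathcal L_{\omega^\nu}$ and $\theta_\nu=\theta_{X_\nu}(\omega^\nu)$.

The next lemma is the conjugate formula underlying [6, Theorem 3.2], with zero weights allowed.

**Lemma 4.1.** *Let $Z\subseteq X$ be nonempty and convex, let $\lambda\ge0$ and $t\ge0$, and let $\alpha=\inf_Z(\lambda^T\varphi+t^T\gamma)$ be finite. Then $\theta_Z(\omega)=\alpha$ for some block $\omega$ with weight $\lambda$ and multiplier $t$.*

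*Proof.* By monotonicity, $\alpha$ is the infimum of $\sum_i\lambda_if_i(z^i)+t^Tg(z')$ over $x,x'\in Z$, $z^i\in\mathbf R^m$ and $z'\in\mathbf R^l$ subject to
$$F(x)\le z^i\quad(i=1,\dots,s),\qquad G(x')\le z',\qquad x'-x=0 .$$
Theorem 2.1(b) applies: write the equation as affine inequalities, take $x=x'\in\operatorname{ri}Z$, and take $z^i$ and $z'$ large. We obtain multipliers $\tilde r^i\ge0$, $q'\ge0$ and $p\in\mathbf R^n$. Put $q=\sum_i\tilde r^i$. Minimizing the Lagrangian in each variable gives
$$\alpha=-\sum_i(\lambda_if_i)^*(\tilde r^i)-(t^Tg)^*(q')-(q^TF)^*_Z(p)-(q'^TG)^*_Z(-p),$$
and all terms are finite. If $\lambda_i>0$, put $r^i=\tilde r^i/\lambda_i$. If $\lambda_i=0$, finiteness forces $\tilde r^i=0$. In this case take for $r^i$ any subgradient of $f_i$; it is nonnegative because $f_i$ is increasing. □

Following the usual test for efficiency (cf. [2]), we scalarize (P) with upper bounds on some objectives. For $\lambda>0$, $y\in\mathbf R^s$, $I\subseteq\{1,\dots,s\}$ and $J\subseteq\{1,\dots,k\}$ consider
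$$(\mathrm P^{I,J}_{\lambda,y})\qquad\inf\{\lambda^T\varphi(x):x\in X,\ \varphi_i(x)\le y_i\ (i\in I),\ \gamma_j(x)\le0\ (j\in J)\}.$$
Its dual is
$$(\mathrm D^{I,J}_{\lambda,y})\qquad\sup\{\theta_b-(\mu^b)^Ty\}.$$
The supremum runs over all chains $\omega^1,\dots,\omega^b$ whose multipliers vanish outside $J$, and all $\mu^1,\dots,\mu^b\in\mathbf R^s_+$ vanishing outside $I$, such that
$$\lambda^\nu=\mu^\nu\ \text{ and }\ \theta_\nu=(\mu^\nu)^Ty\quad(\nu<b),\qquad \lambda^b=\lambda+\mu^b .$$
Optimal values are denoted by val.

**Theorem 4.1** (weak duality). $\operatorname{val}(\mathrm D^{I,J}_{\lambda,y})\le\operatorname{val}(\mathrm P^{I,J}_{\lambda,y})$.

*Proof.* Fix a primal feasible point $x$ and a dual feasible solution. If $\nu<b$ and $x\in X_\nu$, then
$$\theta_\nu\le\mathcal L_\nu(x)\le(\mu^\nu)^Ty=\theta_\nu,$$
so $x\in X_{\nu+1}$. Hence $x\in X_b$, and $\theta_b\le\mathcal L_b(x)\le\lambda^T\varphi(x)+(\mu^b)^Ty$. □

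**Theorem 4.2** (strong duality). *If $\alpha=\operatorname{val}(\mathrm P^{I,J}_{\lambda,y})$ is finite, the dual attains the value $\alpha$ at a chain of length at most $|I|+|J|+1$. If in addition $I=\emptyset$ and* (CQ) *holds, one block suffices.*

*Proof.* Put $N=|I|+|J|+1$. Let $c:X\to\mathbf R^N$ have the components $\varphi_i-y_i$ $(i\in I)$, $\gamma_j$ $(j\in J)$ and, in the last place, $\lambda^T\varphi-\alpha$. By the definition of $\alpha$, Lemma 2.1 applies to $W=c(X)+\mathbf R^N_+$.

Let $\mu^\nu$ and $t^\nu$ be the parts of $\sigma^\nu$ belonging to $I$ and $J$, completed by zeros. Define $\lambda^\nu$ as in the dual problem. Then
$$(\sigma^\nu)^Tc=(\lambda^\nu)^T\varphi+(t^\nu)^T\gamma-\alpha_\nu,$$
where $\alpha_\nu=(\mu^\nu)^Ty$ for $\nu<b$ and $\alpha_b=(\mu^b)^Ty+\alpha$.

Put $Z_\nu=\{x\in X:c(x)\in W_\nu\}$. The convex function $(\sigma^\nu)^Tc$ is nonnegative on $Z_\nu$, and for $\nu<b$ its zero set there is $Z_{\nu+1}$. So all $Z_\nu$ are convex.

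At a primal feasible point $x$ we have $(\sigma^\nu)^Tc(x)\le0$ for $\nu<b$. Hence $x\in Z_b$, and moreover $(\sigma^b)^Tc(x)\le\lambda^T\varphi(x)-\alpha$. It follows that
$$\inf_{Z_\nu}(\sigma^\nu)^Tc=0,\qquad \nu=1,\dots,b.$$
Lemma 4.1 now gives blocks $\omega^\nu$ with weights $\lambda^\nu$, multipliers $t^\nu$ and $\theta_{Z_\nu}(\omega^\nu)=\alpha_\nu$. By induction $X_\nu=Z_\nu$. These blocks therefore form a feasible chain with objective value $\alpha$.

If $I=\emptyset$ and (CQ) holds, Theorem 2.1(b) gives $t\ge0$, vanishing outside $J$, with $\inf_X(\lambda^T\varphi+t^T\gamma)=\alpha$. One application of Lemma 4.1 completes the proof. □

## 5. The multiobjective dual problem

For an integer $L\ge1$ we define
$$(\mathrm D^L)\qquad\operatorname*{v-max}_{(\omega^1,\dots,\omega^b,v)\in\mathcal B^L}v .$$
The set $\mathcal B^L$ consists of the chains of length $b\le L$, together with the vectors $v\in\mathbf R^s$, for which
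$$\lambda^b>0,\qquad(\lambda^\nu)^Tv=\theta_\nu\quad(\nu=1,\dots,b).$$
A feasible element with value $v$ is *efficient* if no feasible element has a value $v'\ge v$ with $v'\ne v$. It *involves* the $j$-th constraint if $t^\nu_j>0$ for some $\nu$.

**Remark 5.1.** For $L=1$ substitute
$$v_i=-f_i^*(r^i)-\frac1{s\lambda_i}\Big((t^Tg)^*(q')+(q^TF)^*_X(p)+(q'^TG)^*_X(-p)\Big)+u_i .$$
The condition $\lambda^Tv=\theta_1$ becomes $\lambda^Tu=0$. Thus $(\mathrm D^1)$ is the dual of [6], restricted to the points where its objective is finite.

By (1), its feasible elements satisfy $\lambda^Tv\le\lambda^T\varphi(x)$ for all $x\in\mathcal A$. Hence $(\mathrm D^1)$ can reach only properly efficient solutions.

**Theorem 5.1** (weak duality). *If $x\in\mathcal A$, $(\omega^1,\dots,\omega^b,v)\in\mathcal B^L$ and $\varphi(x)\le v$, then $\varphi(x)=v$.*

*Proof.* If $x\in X_\nu$, then
$$\theta_\nu\le\mathcal L_\nu(x)\le(\lambda^\nu)^T\varphi(x)\le(\lambda^\nu)^Tv=\theta_\nu .$$
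So equality holds throughout, and $x\in X_\nu[\omega^\nu]$. By induction this is true for all $\nu\le b$. Since $\lambda^b>0$, the case $\nu=b$ gives $\varphi(x)=v$. □

We come to the main result.

**Theorem 5.2** (strong duality). *Let $\bar x$ be an efficient solution of* (P) *and $\bar y=f(F(\bar x))$. There are sets $I\subseteq\{1,\dots,s\}$ and $J\subseteq\{1,\dots,k\}$ and a chain of length*
$$b\le|I|+|J|+1$$
*such that $(\omega^1,\dots,\omega^b,\bar y)$ is an efficient solution of $(\mathrm D^L)$ for every $L\ge b$ and involves only constraints from $J$. They can be chosen so that all of the following hold.*

(a) *$|I|+|J|\le h(V)-1$ and $|I|\le h(U)-1$.*

(b) *If $V$ is closed and $\operatorname{Min}V\ne\emptyset$, there are points $w\in\operatorname{Min}V$ with $w\le H(\bar x)$, and for each of them*
$$|I|+|J|\le\dim_w\operatorname{Min}V\le\dim\operatorname{Min}V .$$

(c) *If $U$ is closed, then $|I|\le\dim_{\bar y}\operatorname{Min}U$.*

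(d) *If* (CQ) *holds and $\bar x$ is properly efficient, then $I=\emptyset$ and $b=1$.*

*Proof.* If $\bar x$ is properly efficient, take $\lambda>0$ as in Definition 2.1. Otherwise take $\lambda=e$. Call a pair $(I,J)$ *determining* if the system
$$\lambda^T(\varphi(x)-\bar y)<0,\qquad\varphi_i(x)\le\bar y_i\ \ (i\in I),\qquad\gamma_j(x)\le0\ \ (j\in J)\tag{2}$$
has no solution in $X$. Equivalently, $\operatorname{val}(\mathrm P^{I,J}_{\lambda,\bar y})=\lambda^T\bar y$. By efficiency, the pair of full index sets is determining.

First choose a smallest set $I_0$ such that $(I_0,\{1,\dots,k\})$ is determining. This property says that
$$\lambda^T(y-\bar y)<0,\qquad y_i-\bar y_i\le0\quad(i\in I_0)$$
has no solution $y\in U$. Every unsolvable subsystem contains the strict inequality, because $\bar y$ satisfies the others. Hence $|I_0|\le h(U)-1$. If $U$ is closed, Corollary 3.1 gives $|I_0|\le\dim_{\bar y}\operatorname{Min}U$. If $\bar x$ is properly efficient, then $I_0=\emptyset$.

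Next choose a determining pair $(I,J)$ with $I\subseteq I_0$ and $|I|+|J|$ as small as possible. Since $f$ and $g$ are increasing, (2) has no solution in $X$ if and only if
$$\lambda^T(f(z)-\bar y)<0,\qquad f_i(z)-\bar y_i\le0\ \ (i\in I),\qquad g_j(z')\le0\ \ (j\in J)$$
has no solution $(z,z')\in V$. The functions in this system are convex and increasing, and they are nonpositive at $H(\bar x)$. Minimality therefore gives $|I|+|J|\le h(V)-1$. This proves (a) and (c).

Under the assumptions of (b), Lemma 3.1(a) yields points $w\in\operatorname{Min}V$ with $w\le H(\bar x)$. The same functions are nonpositive at each such $w$, so Corollary 3.1 and minimality give (b).

Finally, apply Theorem 4.2 to $(\mathrm P^{I,J}_{\lambda,\bar y})$. We obtain a chain of length $b\le|I|+|J|+1$, with $b=1$ in case (d), whose multipliers vanish outside $J$. It satisfies $\theta_\nu=(\lambda^\nu)^T\bar y$ for $\nu<b$, and
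$$\theta_b=(\mu^b)^T\bar y+\lambda^T\bar y=(\lambda^b)^T\bar y,\qquad\lambda^b>0.$$
Thus $(\omega^1,\dots,\omega^b,\bar y)\in\mathcal B^L$ for $L\ge b$. It is efficient by Theorem 5.1. □

By Remark 5.1, part (d) contains [6, Theorem 4.2]. Part (b) adds to that theorem that at most $\dim\operatorname{Min}V$ components of $t$ need be nonzero.

**Remark 5.2.** The assumptions of (b) and (c) hold, for instance, if $X$ is compact and the components of $F$ and $G$ are lower semicontinuous.

Closedness cannot be omitted. Let $k=0$, let $F$, $G$ and $f$ be the identity, and let
$$X=\{x\in\mathbf R^2:x_1>0\}\cup(\{0\}\times\mathbf R_+).$$
Both frontiers are single points. But the efficient solution $0$ is not properly efficient, so one block is not enough.

**Theorem 5.3** (converse duality). *Let $U$ be closed with $\operatorname{Min}U\ne\emptyset$, and let $L\ge h(V)$. Then the set of efficient values of $(\mathrm D^L)$ is $\operatorname{Min}U$. If $V$ is closed with $\operatorname{Min}V\neq\emptyset$, the condition on $L$ reads $L\ge\dim\operatorname{Min}V+1$.*

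*Proof.* By Theorem 5.2(a), every point of $\operatorname{Min}U$ is an efficient dual value. Conversely, let $v$ be an efficient dual value. By Theorem 5.1 it suffices to show that $v\in U$.

Suppose not. Strong separation gives $\mu\ge0$ with $\mu^Tv<\inf_{y\in U}\mu^Ty$. By Lemma 3.1(c), there is $a>0$ such that $a^Ty$ is bounded below on $U$. For small $\varepsilon>0$, the vector $\lambda=\mu+\varepsilon a>0$ satisfies
$$\lambda^Tv<\alpha:=\inf_{\mathcal A}\lambda^T\varphi<+\infty.$$

The lower sets $\{(z,z'):\lambda^Tf(z)<\alpha\}$ and $\{(z,z'):g_j(z')\le0\}$, $j=1,\dots,k$, are inconsistent on $V$. Since $\mathcal A\ne\emptyset$, every inconsistent subfamily contains the first set. Hence $\operatorname{val}(\mathrm P^{\emptyset,J}_{\lambda,0})=\alpha$ for some $J$ with $|J|\le h(V)-1$.

Theorem 4.2 gives a chain of length at most $L$ with weights $0,\dots,0,\lambda$ and with $(\theta_1,\dots,\theta_b)=(0,\dots,0,\alpha)$. Choose $\tau>0$ with $\lambda^T(v+\tau e)=\alpha$. Then $v+\tau e$ is a feasible dual value, contradicting the efficiency of $v$.

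The last assertion follows from Theorem 3.1. □

We now show that the dimension in Theorem 5.2(b) cannot be replaced by a smaller number. Let $G=F$ and $W=F(X)+\mathbf R^m_+$. A pair $(z,z')$ lies in $V$ exactly when the componentwise minimum of $z$ and $z'$ lies in $W$. So $V$ is closed if $W$ is, and $\operatorname{Min}V=\{(z,z):z\in\operatorname{Min}W\}$ has the same dimension as $\operatorname{Min}W$.

**Theorem 5.4.** *Let $G=F$. Let $W=F(X)+\mathbf R^m_+$ be closed, with a nonempty frontier of dimension $\delta\ge1$.*

(a) *For $k=\delta$ and any $s$, there are affine increasing $f$ and $g$ satisfying* (CQ)*, and a properly efficient solution $\bar x$, with the following property. For every $L$, each element of $\mathcal B^L$ with value $\varphi(\bar x)$ involves all $\delta$ constraints.*

(b) *Let $W$ be a polyhedron, $0\le k\le\delta$ and $s=\delta+1-k$. There are convex increasing $f$ and $g$ and an efficient solution $\bar x$ such that every dual feasible element with value $\varphi(\bar x)$ has at least $\delta+1$ blocks.*

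*Proof.* By Theorem 3.1 there is $w\in\operatorname{PMin}W$ with $\dim\mathcal N_W(w)=m-\delta$. Minimal points of $W$ belong to $F(X)$, so $w=F(\bar x)$ for some $\bar x\in X$.

(a) Take $a^0,\dots,a^\delta$ from Lemma 3.2 and put
$$f_i(z)=(a^0)^T(z-w)\quad(i=1,\dots,s),\qquad g_j(z)=(a^j)^T(z-w)\quad(j=1,\dots,\delta).$$
Since $\sum_{j=0}^\delta a^j\in\mathcal N_W(w)$, we have $\varphi\ge0=\varphi(\bar x)$ on $\mathcal A$. So $\bar x$ is properly efficient. By Lemma 3.2, $\gamma(x)<0$ for some $x\in X$. Moving $x$ slightly towards a point of $\operatorname{ri}X$ gives (CQ).

Suppose that an element of $\mathcal B^L$ with value $0$ does not involve the $j$-th constraint. It remains dual feasible when $g_j$ is replaced by the zero function. By Lemma 3.2, the resulting primal problem has a feasible point $x$ with $\varphi(x)<0$. This contradicts Theorem 5.1.

(b) Let $B$ be the face of the polyhedron $W$ with $w\in\operatorname{ri}B$. Its dimension is $m-\dim\mathcal N_W(w)=\delta$. Let $\varepsilon^1,\dots,\varepsilon^\delta$ be an orthonormal basis of the linear span of $B-w$. Take $a\in\mathcal N_W(w)$ with $a\ge e$. The function $a^T(z-w)$ vanishes on $B$, so $B\subseteq\operatorname{Min}W\subseteq F(X)$.

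The affine functions $u_i^\pm(z)=(a\pm\varepsilon^i)^T(z-w)$ are increasing, and $u_i^++u_i^-\ge0$ on $W$. Put $\pi_i=(\max\{u_i^+,u_i^-,0\})^2$ and
$$c_1=\pi_1,\qquad c_i=\pi_i+u_{i-1}^-\quad(2\le i\le\delta),\qquad c_{\delta+1}=u_\delta^- .$$
These functions are convex and increasing. Let $g=(c_1,\dots,c_k)$ and $f=(c_{k+1},\dots,c_{\delta+1})$.

If $c_1,\dots,c_\delta$ are nonpositive at $z\in W$, then successively $u_1^\pm(z)=0,\dots,u_\delta^\pm(z)=0$, and all $c_i$ vanish at $z$. Hence $\bar x$ is efficient, with value $0$.

Consider a dual feasible element with value $0$, so that all $\theta_\nu$ vanish. In the coordinates $\xi_i=(\varepsilon^i)^T(z-w)$ on $B$ we have
$$c_1=\xi_1^2,\qquad c_i=\xi_i^2-\xi_{i-1}\quad(2\le i\le\delta),\qquad c_{\delta+1}=-\xi_\delta .$$
Let $B_\nu=\{z\in B:\xi_1=\dots=\xi_{\nu-1}=0\}$. Suppose that $\nu\le\min\{b,\delta\}$ and $F^{-1}(B_\nu)\subseteq X_\nu$, as is the case for $\nu=1$.

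Write $\mathcal L_\nu=\sum_i\beta_i\,c_i\circ F$. The function $\sum_i\beta_ic_i$ is nonnegative on $B_\nu$ and vanishes at $\xi=0$. Its partial derivatives at $0$ with respect to $\xi_\nu,\dots,\xi_\delta$ therefore vanish, which gives
$$\beta_{\nu+1}=\dots=\beta_{\delta+1}=0.$$
Since $\beta_{\delta+1}$ is a component of $\lambda^\nu$, we have $\nu<b$. Moreover $\sum_i\beta_ic_i=0$ on $B_{\nu+1}$, so $F^{-1}(B_{\nu+1})\subseteq X_{\nu+1}$. By induction, $b\ge\delta+1$. □

## 6. Special cases

**6.1. The classical multiobjective problem.** Let $f$ and $g$ be identity maps. Then (P) is the problem of minimizing $F$ over $\{x\in X:G(x)\le0\}$. A block with finite value has $r^i=e_i$, $q=\lambda$ and $q'=t$, so that
$$\theta_Z(\omega)=-(\lambda^TF)^*_Z(p)-(t^TG)^*_Z(-p)$$
is the Fenchel–Lagrange dual objective. If $V$ is closed with a nonempty frontier of dimension $\delta$, every efficient solution is reached by at most $\delta+1$ triples $(p,t,\lambda)$, which together involve at most $\delta$ constraints.

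**6.2. The problem with geometric constraints only.** If $k=0$ and $U$ is closed, Theorem 5.2(c) bounds the number of blocks by $\dim_{\bar y}\operatorname{Min}U+1$. In particular, the bound $s$ of [8] on the number of successive weight vectors improves as follows.

**Theorem 6.1.** *Let $W\subseteq\mathbf R^s$ be a closed upper set and $\bar y\in\operatorname{Min}W$. There are $b\le\dim_{\bar y}\operatorname{Min}W+1$ vectors $\lambda^1,\dots,\lambda^b\ge0$, with $\lambda^b>0$, such that $\bar y$ belongs to all the sets*
$$Y_0=W,\qquad Y_\nu=\operatorname*{argmin}_{y\in Y_{\nu-1}}(\lambda^\nu)^Ty\quad(\nu=1,\dots,b).$$

*Proof.* Apply Theorem 5.2(c) with $X=W$, $k=0$ and identity maps $F$, $G$ and $f$. The proof of Theorem 5.1 shows that $\bar y\in X_\nu[\omega^\nu]$ for all $\nu$. So the lower bound $\theta_\nu$ of $(\lambda^\nu)^Ty$ on $X_\nu$ is attained, and by induction $X_\nu[\omega^\nu]=Y_\nu$. □

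**6.3. A one-dimensional frontier in a space of any dimension.** The following example is modelled on the tight span of a tree metric [9]. Let $n\ge3$, let $F=G$ be the identity, and let
$$X=\{x\in\mathbf R^n:x_i+x_j\ge0\ \text{ for all } i\ne j\}.$$
This is a closed upper set. A point $x\in X$ either is nonnegative, or has a component $x_i=-\tau<0$, in which case $x\ge\tau(e-2e_i)$. It follows that $\operatorname{Min}X$ is the union of the $n$ rays $\mathbf R_+(e-2e_i)$. These rays span $\mathbf R^n$, so the frontier lies in no proper affine subspace, and yet $\delta=1$.

By Theorem 5.2(b), for all convex increasing $f$ and $g$, every efficient solution is reached with at most two blocks involving at most one constraint. Counting variables and functions, as in Remark 3.1, guarantees only $\min\{n+1,s+k\}$ blocks and $\min\{n,k\}$ constraints. For duals of a different kind that also dispense with a constraint qualification, see [11].
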